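\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\q}{\mathbf{q}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\blo}{\underline{\mathbf{b}}}
\newcommand{\bhi}{\bar{\mathbf{b}}}

\begin{document}

\title{\LARGE \bf A Cut Inequality for Stability Analysis of Single-Commodity Networks with Finite Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the stability theorem of Wu, Wu and Modiano for an ordinary differential equation (ODE) model of single-commodity networks with finite buffers. The network is connected and the arrival rates are constant. Each link rate has positive slope in the upstream queue and negative slope in the downstream queue, and the departure rates have nonnegative slopes, at least one of them positive. The theorem says that if the drift does not point outward on the faces of some box, then there is a unique equilibrium point, which is asymptotically stable and attracts every feasible trajectory. We give a short, self-contained proof based on one inequality: the nodes whose queues exceed their equilibrium values are, as a group, losing packets. The proof needs no matrix stability criterion, invariance principle or fixed point theorem.
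\end{abstract}

\section{Introduction}

A full buffer blocks the links that feed it, so congestion inside a network travels back to the sources. A basic question about a transmission policy is whether it keeps the source queues bounded in spite of this blocking. For unlimited buffers, the classical stabilizing policy is the backpressure rule of Tassiulas and Ephremides \cite{TE}.

Wu, Wu and Modiano \cite{WWM} studied the question for arbitrary buffer sizes in an ODE model. Their single-commodity result, which they identify as their main technical contribution, concerns local policies whose derivatives have the signs suggested by backpressure. It has three parts: an equilibrium point is asymptotically stable (Theorem~1), there is at most one (Theorem~2), and under a boundary condition on a box it exists and stabilizes the queues (Theorem~3). Their proof combines Gershgorin's theorem, the Perron--Frobenius theorem, a diagonal solution of the Lyapunov matrix inequality and the Poincar\'e--Miranda theorem. Two global steps are asserted without argument: that multiple equilibria force one that is not asymptotically stable, and that a unique stable equilibrium attracts all trajectories.

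The same conclusions can be reached through the theory of compartmental systems \cite{MKO,JS} and monotone flow networks \cite{CLS,Como}, and this is the shortest earlier route that we know. It has three components. The Jacobian is stable by the theorem on compartmental matrices \cite[Prop.~2]{Como}, or by the theorems of Gershgorin and Taussky \cite{Taussky}. Convergence follows from the $\ell_1$ contraction principle of Como, Lovisari and Savla \cite{CLS}, together with either LaSalle's invariance principle or a local-to-global lemma \cite[Thm.~6]{Como}. Existence comes from a fixed point theorem or from Kamke's theorem on order-preserving flows.

In this paper we prove all three theorems without these tools. We sum the flow balance over the nodes that lie above an equilibrium point $\q^*$, and find that the total drift is negative. Thus \emph{a vector at which no queue is decreasing lies below $\q^*$}. We apply this fact twice: (i) to the moduli of an unstable eigenvector, which must therefore vanish; (ii) to the upper limits of the queue lengths, which therefore cannot exceed $\q^*$. The same sum bounds the trajectories, and the equilibrium point is found by maximizing the total backlog over a compact set. We do not treat the multi-commodity results of \cite{WWM}.

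The individual devices are classical, and our contribution is the short proof that they give together. Cancelling the flows inside a set of nodes also underlies the $\ell_1$ estimates of \cite{MKO,CLS}, and our boundedness step is a one-sided form of those estimates. Comparison principles for static network equations belong to Rheinboldt's theory of M-functions \cite{Rheinboldt}. Evaluating an ODE at the upper limits of a solution is the fluctuation method \cite{HHG}. Passing to the moduli of an eigenvector is the first step of Gershgorin's argument, and taking a maximal subsolution is Perron's method.

\section{Single-Commodity System}

This section states the model and proves the three theorems, numbered as in \cite{WWM}. Inequalities between vectors are componentwise.

\subsection{Basic Setting}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a directed graph on $N$ nodes, without self-loops, that is connected when directions are ignored. The queue length vector $\q$ ranges over a product $\mathcal{Q}$ of closed intervals. In \cite{WWM} these are the intervals $[0,b_i]$, where the buffer size $b_i$ is infinite at the sources.

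Node $i$ receives external packets at a constant rate $\lambda_i$. A local policy sends packets over link $(i,j)$ at rate $g_{ij}(q_i,q_j)$, and from node $i$ out of the network at rate $g_{iT}(q_i)$. These functions are differentiable, with one-sided derivatives on the boundary of $\mathcal{Q}$. The dynamics are $\dot{\q}=\f(\q)$, where
\begin{equation}\label{eq:ode}
\begin{aligned}
f_i(\q)=\lambda_i&+\sum_{k:(k,i)\in\mathcal{E}}g_{ki}(q_k,q_i)\\
&-\sum_{j:(i,j)\in\mathcal{E}}g_{ij}(q_i,q_j)-g_{iT}(q_i).
\end{aligned}
\end{equation}
As in \cite{WWM}, feasibility is part of the model: a \emph{trajectory} is a solution on $[0,\infty)$ with values in $\mathcal{Q}$. We do not need $\mathcal{G}$ to be acyclic, and we allow the $\lambda_i$ and the rates to take any real values.

The \emph{sign condition} at a point $\q$ is
\begin{equation}\label{eq:sign}
\begin{cases}
\dfrac{\partial g_{ij}}{\partial q_i}>0,\ \ \dfrac{\partial g_{ij}}{\partial q_j}<0 & \text{for all }(i,j)\in\mathcal{E},\\[3mm]
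\dfrac{\partial g_{iT}}{\partial q_i}\ge 0 & \text{for all } i\in\mathcal{V},\\[3mm]
\dfrac{\partial g_{rT}}{\partial q_r}>0 & \text{for some } r\in\mathcal{V}.
\end{cases}
\end{equation}

Three of these assumptions are implicit in \cite{WWM}. The arrival rates must be constant for an equilibrium point to exist at all times. Connectivity and the middle line of \eqref{eq:sign} are used in the proof there, for irreducibility and diagonal dominance, and neither can be dropped. An isolated node with no departures gives the Jacobian a zero row. A single link with slopes $1,-1$ and departure slopes $-4,1$ gives it a positive trace.

\subsection{Stability Analysis}

We use the stability notions of \cite{WWM}.

\begin{definition}
A point $\q^*\in\mathcal{Q}$ is an \emph{equilibrium point} if $\f(\q^*)=\zero$. It is \emph{asymptotically stable} if every eigenvalue of the Jacobian of $\f$ at $\q^*$ has negative real part. The system is \emph{queue length stable} if $\limsup_{t\to\infty}q_i(t)<\infty$ for every node and every trajectory.
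\end{definition}

\begin{definition}
A policy is \emph{monotone} if, throughout $\mathcal{Q}$, each $g_{ij}$ is nondecreasing in $q_i$ and nonincreasing in $q_j$, and each $g_{iT}$ is nondecreasing.
\end{definition}

A policy that satisfies \eqref{eq:sign} throughout $\mathcal{Q}$ is monotone. For a monotone policy, \eqref{eq:ode} shows that
\begin{equation}\label{eq:coop}
f_i \text{ is nondecreasing in } q_j \text{ for every } j\ne i .
\end{equation}

The following inequality drives the analysis.

\begin{lemma}\label{lem:cut}
Let the policy be monotone, and let \eqref{eq:sign} hold at an equilibrium point $\q^*$. If $\q\in\mathcal{Q}$ and the set $S=\{i:q_i>q_i^*\}$ is nonempty, then
\[
\sum_{i\in S}f_i(\q)<0 .
\]
In particular, $\f(\q)\ge\zero$ implies $\q\le\q^*$.
\end{lemma}

\begin{proof}
Links with both ends in $S$ cancel in the sum, so
\[
\sum_{i\in S}f_i=\sum_{i\in S}(\lambda_i-g_{iT})
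+\sum_{\substack{(k,i)\in\mathcal{E}\\ k\notin S,\ i\in S}}g_{ki}
-\sum_{\substack{(i,j)\in\mathcal{E}\\ i\in S,\ j\notin S}}g_{ij}.
\]
This expression vanishes at $\q^*$. At $\q$, every link entering $S$ carries strictly less and every link leaving $S$ carries strictly more, since monotonicity and \eqref{eq:sign} give
\begin{align*}
g_{ki}(q_k,q_i)&\le g_{ki}(q_k^*,q_i)<g_{ki}(q_k^*,q_i^*),\\
g_{ij}(q_i,q_j)&\ge g_{ij}(q_i,q_j^*)>g_{ij}(q_i^*,q_j^*).
\end{align*}
Also $g_{iT}(q_i)\ge g_{iT}(q_i^*)$ for $i\in S$, strictly if $i=r$. At least one strict inequality occurs: either $S=\mathcal{V}$ contains $r$, or by connectivity some link enters or leaves $S$.
\end{proof}

\subsubsection{Local Result}
The linearization of a network is again a network, so Lemma~\ref{lem:cut} applies to it.

\begin{theorem}\label{thm:local}
If \eqref{eq:sign} holds at an equilibrium point $\q^*$, then $\q^*$ is asymptotically stable.
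\end{theorem}

\begin{proof}
Let $\mathbf{J}$ be the Jacobian at $\q^*$. Replace each rate by its differential at $\q^*$, and each $\lambda_i$ by $0$. The result is a system of the form \eqref{eq:ode} on $\mathbb{R}^N$ with drift $\mathbf{J}\mathbf{x}$. It has the equilibrium point $\zero$ and satisfies \eqref{eq:sign} everywhere. By \eqref{eq:coop}, $J_{ij}\ge0$ for $j\ne i$.

Suppose that $\mathbf{J}\mathbf{v}=\sigma\mathbf{v}$ with $\operatorname{Re}\sigma\ge0$, and put $u_i=|v_i|$. For every $i$,
\[
-J_{ii}u_i\le|\sigma-J_{ii}|\,u_i=\Big|\sum_{j\ne i}J_{ij}v_j\Big|\le\sum_{j\ne i}J_{ij}u_j .
\]
Thus $\mathbf{J}\uu\ge\zero$. Lemma~\ref{lem:cut} gives $\uu\le\zero$, so $\mathbf{v}=\zero$.
\end{proof}

\subsubsection{Global Result}
We now let the upper limits of the queue lengths play the role of $\uu$. Lower bounds come from \emph{reflection}: the variable $\mathbf{x}=-\q$ obeys a system of the form \eqref{eq:ode} on $-\mathcal{Q}$, with arrivals $-\lambda_i$ and rates $-g(-\mathbf{x})$. These rates have the same slopes as the original ones, so monotonicity and \eqref{eq:sign} are preserved.

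\begin{theorem}\label{thm:global}
Let the policy be monotone, and let \eqref{eq:sign} hold at an equilibrium point $\q^*$. Then every trajectory converges to $\q^*$, and there is no other equilibrium point. In particular, if \eqref{eq:sign} holds throughout $\mathcal{Q}$, then there is at most one equilibrium point, and any such point is asymptotically stable.
\end{theorem}

\begin{proof}
\textbf{Step 1: The trajectory is bounded.} The excess backlog $W(t)=\sum_i\max\{q_i(t)-q_i^*,0\}$ is locally Lipschitz. Fix $t>0$ at which $W$ is differentiable, and let $S=\{i:q_i(t)>q_i^*\}$. Then $W(s)\ge\sum_{i\in S}(q_i(s)-q_i^*)$ for all $s$, with equality at $s=t$. The two sides therefore have the same derivative at $t$, and Lemma~\ref{lem:cut} gives
\[
\dot W(t)=\sum_{i\in S}f_i(\q(t))\le0 .
\]
Hence $W$ is nonincreasing and $\q(t)$ is bounded above. By reflection, it is bounded below.

\textbf{Step 2: The upper limits lie below $\q^*$.} Let $u_i=\limsup_{t\to\infty}q_i(t)$, so that $\uu\in\mathcal{Q}$. We claim that $\f(\uu)\ge\zero$. Otherwise there are $i$ and $\epsilon>0$ such that $f_i(\mathbf{y})\le-\epsilon$ for all $\mathbf{y}\in\mathcal{Q}$ with $\|\mathbf{y}-\uu\|_\infty\le\epsilon$. For all large $t$ we have $q_j(t)\le u_j+\epsilon$ for every $j$. If also $q_i(t)\ge u_i-\epsilon$, then setting $y_i=q_i(t)$ and $y_j=\max\{q_j(t),u_j\}$ for $j\ne i$ gives such a $\mathbf{y}$. By \eqref{eq:coop},
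\[
\dot q_i(t)\le f_i(\mathbf{y})\le-\epsilon .
\]
So $q_i$ eventually falls below $u_i-\epsilon$ and cannot return, contrary to the definition of $u_i$. This proves the claim, and Lemma~\ref{lem:cut} gives $\uu\le\q^*$.

By reflection, $\liminf_{t\to\infty}q_i(t)\ge q_i^*$ for every $i$, and hence $\q(t)\to\q^*$. Any equilibrium point is a constant trajectory, so it equals $\q^*$. The last assertion now follows from Theorem~\ref{thm:local}.
\end{proof}

Theorem~\ref{thm:global} needs strict signs only at $\q^*$, and this matters for finite buffers. The model of \cite{WWM} also asks that $g_{ij}=0$ when $q_i=0$ or $q_j=b_j$. Taken exactly, these rules force $\partial g_{ij}/\partial q_j=0$ at $q_i=0$, so \eqref{eq:sign} cannot hold on all of $\mathcal{Q}$. Our proof does not use the rules, and it covers both ways of resolving the conflict.

\textbf{Approximate boundary rules:} The smoothed backpressure policy of \cite{WWM} obeys the rules only approximately. It satisfies \eqref{eq:sign} on all of $\mathbb{R}^N$, so we may take $\mathcal{Q}=\mathbb{R}^N$. If an equilibrium point exists, every solution converges to it.

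\textbf{Exact boundary rules:} Consider a source with $\lambda_1=1$ that feeds a node with $b_2=1$ and $\lambda_2=0$, and let
\[
g_{12}=\frac{4q_1(1-q_2)}{1+q_1},\qquad g_{1T}=0,\qquad g_{2T}=2q_2 .
\]
This policy obeys the rules and is monotone. It satisfies \eqref{eq:sign} at the equilibrium point $(1,\tfrac12)$, which therefore attracts every trajectory.

\subsection{Existence of Equilibrium Point}

The remaining hypothesis of \cite{WWM} concerns a bounded box $\bar{\mathcal{B}}=\{\q:\blo\le\q\le\bhi\}\subseteq\mathcal{Q}$. It requires $f_i\ge0$ on the face $q_i=\underline{b}_i$ and $f_i\le0$ on the face $q_i=\bar b_i$, for every $i$. We use this only at two corners:
\begin{equation}\label{eq:box}
\f(\blo)\ge\zero\ge\f(\bhi).
\end{equation}

\begin{lemma}\label{lem:exist}
If the policy is monotone and \eqref{eq:box} holds, then $\bar{\mathcal{B}}$ contains an equilibrium point.
\end{lemma}

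\begin{proof}
The set $\{\q\in\bar{\mathcal{B}}:\f(\q)\ge\zero\}$ is compact and contains $\blo$. Let $\q^*$ maximize $\sum_i q_i$ over it, and suppose that $f_i(\q^*)>0$ for some $i$. Then $q_i^*<\bar b_i$, since otherwise \eqref{eq:coop} would give $f_i(\q^*)\le f_i(\bhi)\le0$. A small increase of $q_i^*$ stays in $\bar{\mathcal{B}}$, keeps $f_i$ positive, and by \eqref{eq:coop} decreases no other $f_j$. This contradicts maximality.
\end{proof}

We can now state the main theorem of \cite{WWM}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:sign} holds throughout $\mathcal{Q}$ and that \eqref{eq:box} holds. Then \eqref{eq:ode} has exactly one equilibrium point in $\mathcal{Q}$. This point lies in $\bar{\mathcal{B}}$, is asymptotically stable, and attracts every trajectory. The system is queue length stable. It is also rate stable: the total departure rate converges to the total arrival rate.
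\end{theorem}

\begin{proof}
The policy is monotone, so Lemma~\ref{lem:exist} gives an equilibrium point $\q^*\in\bar{\mathcal{B}}$. Theorem~\ref{thm:local} gives asymptotic stability. Theorem~\ref{thm:global} gives uniqueness and convergence, and hence queue length stability. Finally, summing $f_i(\q^*)=0$ over all nodes shows that $\sum_i g_{iT}(q_i(t))\to\sum_i g_{iT}(q_i^*)=\sum_i\lambda_i$.
\end{proof}

The same proof applies to any monotone policy that satisfies \eqref{eq:box} and satisfies \eqref{eq:sign} on $\bar{\mathcal{B}}$ only.

\section{Conclusion}

For a connected single-commodity network with constant arrivals and the sign condition \eqref{eq:sign}, one cut inequality gives the local stability, uniqueness and global attraction of an equilibrium point. Under the box condition, a maximization gives its existence. Together these prove Theorems~1--3 of \cite{WWM}, including the two global steps left unargued there. The argument depends on \eqref{eq:coop}, which can fail when several commodities compete for a link or a buffer, so that setting calls for other methods.

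\begin{thebibliography}{99}

\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, pp.~1936--1948, 1992.

\bibitem{WWM} X.~Wu, D.~Wu, and E.~Modiano, ``An ordinary differential equation framework for stability analysis of networks with finite buffers,'' arXiv:2411.03780, 2024.

\bibitem{MKO} H.~Maeda, S.~Kodama, and Y.~Ohta, ``Asymptotic behavior of nonlinear compartmental systems: Nonoscillation and stability,'' \emph{IEEE Trans. Circuits Syst.}, vol.~25, no.~6, pp.~372--378, 1978.

\bibitem{JS} J.~A. Jacquez and C.~P. Simon, ``Qualitative theory of compartmental systems,'' \emph{SIAM Review}, vol.~35, no.~1, pp.~43--79, 1993.

\bibitem{CLS} G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~1, pp.~57--67, 2015. arXiv:1308.1993.

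\bibitem{Como} G.~Como, ``On resilient control of dynamical flow networks,'' \emph{Annual Reviews in Control}, vol.~43, pp.~80--90, 2017. Statement numbers refer to arXiv:1701.03614.

\bibitem{Taussky} O.~Taussky, ``A recurring theorem on determinants,'' \emph{Amer. Math. Monthly}, vol.~56, pp.~672--676, 1949.

\bibitem{Rheinboldt} W.~C. Rheinboldt, ``On M-functions and their application to nonlinear Gauss--Seidel iterations and to network flows,'' \emph{J. Math. Anal. Appl.}, vol.~32, pp.~274--307, 1970.

\bibitem{HHG} W.~M. Hirsch, H.~Hanisch, and J.-P. Gabriel, ``Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior,'' \emph{Comm. Pure Appl. Math.}, vol.~38, pp.~733--753, 1985.

\end{thebibliography}

\end{document}
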